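\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim*}{Claim}
\newtheorem*{fact*}{Fact}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\EX}{\textsc{ex}}
\newcommand{\D}{\mathcal D}

\title{Learning Model Agnostic Explanations:\\
A Counterexample and a Short Proof of the Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction of a black-box classifier can be explained by fitting a short if-then rule to
random examples and reporting the features that the rule uses. The main theorem of Koriche,
Lagniez, Mengel and Tran (2024) asserts that such an explanation has expected precision error
at most $L^*+\varepsilon$, where $L^*$ is the loss of the best rule. We show that this statement
is false, already for the uniform distribution on eight features, and whatever algorithm is used.
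We then prove it with $2L^*(1-L^*)$ in place of $L^*$, under the same hypotheses and with the same
order of sample complexity. The proof uses only concavity and Hoeffding's inequality, and the
corrected bound is optimal for every $L^*\le 1/2$. We also give a guarantee that holds at each
individual instance.
\end{abstract}

\section{Introduction}

When a classifier $f$ is too complex to inspect, a user may still ask which features of an
instance $\vec x$ account for the label $f(\vec x)$. A \emph{probabilistic explanation}
\cite{BLT,WMHK} answers with a small set $S$ of features. Its \emph{precision error} is the chance
that a random instance matching $\vec x$ on $S$ receives the other label.

Koriche, Lagniez, Mengel and Tran \cite{KLMT} proposed to find $S$ by learning. Among the rules
that test at most $k$ of the $d$ feature values of $\vec x$ and conclude $f(\vec x)$, they select
one that fits a random sample best. Their main theorem says that
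$\mathcal O((k\ln d+\ln(1/\delta))/\varepsilon^2)$ examples suffice to obtain, with confidence
$1-\delta$, an expected precision error of at most $L^*+\varepsilon$. Here $L^*$ is the least
zero-one loss of such a rule.

The aim of this paper is a simpler proof of that guarantee. For the statement as printed, the aim
cannot be met, because \emph{the statement is false}. What we prove is its optimal correction.

\subsection{Contributions}

Our main result, Theorem~\ref{thm.main}, bounds the expected precision error by
$2L^*(1-L^*)+\varepsilon$. The classifier and the distribution remain arbitrary, the explanation
still has at most $k$ features, and the sample size has the same order. The argument is direct:
two independent instances that agree on $S$ have different labels precisely when the rule errs on
exactly one of them. This observation replaces the three-term decomposition of the error in
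\cite{KLMT}. The reduction to monotone monomials and the constraint encoding used there are a means
of computing a rule, and the proof needs neither.

Theorem~\ref{thm.false} refutes the original statement and shows that the correction cannot be
improved. In our counterexample, explanations of the promised quality do not exist, so neither more
examples nor another algorithm would help. As a complement, Theorem~\ref{thm.pointwise} bounds the
precision error at the very instance being explained.

\subsection{Related Work}

Rules were popularized as model-agnostic explanations by \textsc{Anchors} \cite{RSG}. The
guarantees closest to ours are of two kinds, according to whether they average over the instance
to be explained. We know of no earlier correction of the theorem in \cite{KLMT}.

\subsubsection{Average-Case Guarantees.}

Blanc, Lange and Tan \cite{BLT} read explanations off a single decision tree that approximates $f$
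under the uniform distribution. Their union bound charges the error of the tree twice, and the same
reasoning gives the weaker form $2L_f(r)$ of our Lemma~\ref{lem.loss}. The sharp form is the
inequality behind the nearest neighbor bound of Cover and Hart \cite{CH}. We apply it to
explanations, and claim no novelty for the inequality or its proof by concavity. Koriche and Bounia
\cite{KB} minimize the expected precision error of one feature set directly. They compete with the
best feature set, which is a stronger benchmark than ours, but they use membership queries and
assume a product distribution.

\subsubsection{Pointwise Guarantees.}

Koriche, Lagniez and Tran \cite{KLT} study $k$-sparse linear explanations under distributions that
decay at rate $\sigma$ with the Hamming distance to $\vec x$. They bound the conditional error at
$\vec x$ by $(1+e^{-\sigma})^k$ times the loss. Theorem~\ref{thm.pointwise} is a bound of this type
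for rules and arbitrary distributions. Its factor depends only on the frequency of the label
$f(\vec x)$.

\section{Preliminaries}
\label{sec.prelim}

We keep the notation of \cite{KLMT}. Fix a classifier $f:\{0,1\}^d\to\{0,1\}$, a distribution $\D$
on $\{0,1\}^d$, and an integer $k\ge0$. The oracle $\EX(f,\D)$ supplies independent examples
$(\vec z,f(\vec z))$ with $\vec z\sim\D$. Instances to be explained always lie in the support of
$\D$. For $S\subseteq[d]=\{1,\dots,d\}$, we write $\vec z_S=\vec x_S$ if $z_j=x_j$ for all $j\in S$.
A \emph{$k$-explanation} is a set $S$ with $|S|\le k$. Its \emph{precision error} at $\vec x$ and
its \emph{expected precision error} are
\[
\epsilon_{f,\vec x}(S)=\mathbb P_{\vec z\sim\D}[f(\vec z)\ne f(\vec x)\mid \vec z_S=\vec x_S],
\qquad
\bar\epsilon_f(S)=\mathbb E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)].
\]

A \emph{$k$-rule} $r$ is given by a \emph{feature set} $S$ with $|S|\le k$, a bit $v_j$ for each
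$j\in S$, and a \emph{head} $y\in\{0,1\}$. It \emph{fires} on $\vec z$ if $z_j=v_j$ for all
$j\in S$. We put $r(\vec z)=y$ if it fires and $r(\vec z)=1-y$ otherwise. Let $\mathcal R_k$ be the
set of all $k$-rules, and let $\mathcal R_{f,\vec x,k}$ consist of those that fire on $\vec x$ and
have head $f(\vec x)$. The \emph{loss} of a rule and the optimal loss for $\vec x$ are
\[
L_f(r)=\mathbb P_{\vec z\sim\D}[r(\vec z)\ne f(\vec z)],
\qquad
L^*(\vec x)=\min_{r\in\mathcal R_{f,\vec x,k}}L_f(r).
\]
The \emph{empirical loss} $\hat L_f(r)$ is the fraction of a given sample on which $r$ differs
from $f$. The statement under study is the following; we use the numbering of the arXiv version.

\begin{claim*}[{\cite[Theorem 3]{KLMT}}]
For all $f$, $\D$, $k$ and $\varepsilon,\delta\in(0,1)$, and for $\vec x$ drawn from $\D$, one can
use $\mathcal O((k\ln d+\ln(1/\delta))/\varepsilon^2)$ calls to $\EX(f,\D)$ to find a
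$k$-explanation $S$ such that, with probability at least $1-\delta$,
\begin{equation}
\label{eq.claim}
\mathbb E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)]\le L^*(\vec x)+\varepsilon.
\end{equation}
\end{claim*}

In \eqref{eq.claim}, the variable $\vec x$ is bound on the left and free on the right. So that our
conclusions do not depend on an interpretation, we consider three readings.
\begin{itemize}
\item[(A)] The set $S$ is computed for $\vec x$ and then held fixed, so the left side is
$\bar\epsilon_f(S)$.
\item[(B)] The set $S$ may vary with the instance inside the expectation.
\item[(C)] The expectation is dropped, and $\delta$ also accounts for the draw of $\vec x$.
\end{itemize}
In (A) and (B), the right side may be either evaluated at the drawn instance or averaged over $\D$.
Reading (C) is suggested by the note that follows the theorem in \cite{KLMT}.

We use one external result.

\begin{fact*}[Hoeffding \cite{Hoe}]
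The average of $m$ independent Bernoulli variables of mean $\mu$ differs from $\mu$ by more than
$\eta>0$ with probability at most $2e^{-2m\eta^2}$.
\end{fact*}

\section{The Framework}

We first bound the expected precision error by the loss of a rule, and then estimate the losses
from examples. Throughout, let
\[
\phi(t)=2t(1-t),\qquad t\in[0,1].
\]
This function is concave and $2$-Lipschitz, and $\phi(t)=\phi(1-t)$.

\subsection{From Rules to Precision}

\begin{lemma}
\label{lem.loss}
If the rule $r$ has feature set $S$, then $\bar\epsilon_f(S)\le\phi(L_f(r))$.
\end{lemma}

Lemma~1 of \cite{KLMT} asserts this with $L_f(r)$ on the right, and that is where the error occurs.
Its proof discards the event $r(\vec x)\ne f(\vec x)$ because $r$ was chosen for $\vec x$. It then
averages over $\vec x$ as though $r$ and $S$ were fixed. For a fixed rule, however, the discarded
event has probability $L_f(r)$.

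\begin{proof}
Partition the support of $\D$ into cells according to the values of the features in $S$. Let $w_C$
be the probability of a cell $C$, and let $q_C=\mathbb P[r(\vec z)\ne f(\vec z)\mid\vec z\in C]$.
Since $r$ is constant on $C$, two independent draws from $\D$ conditioned on $C$ have different
labels if and only if $r$ errs on exactly one of them. This has probability $\phi(q_C)$. By concavity,
\[
\bar\epsilon_f(S)=\sum_C w_C\,\phi(q_C)\le\phi\Bigl(\sum_C w_Cq_C\Bigr)=\phi(L_f(r)).\qedhere
\]
\end{proof}

\subsection{Learning Rules via Sampling}

Given $\varepsilon,\delta\in(0,1)$, draw one sample of size
\begin{equation}
\label{eq.m}
m=\Bigl\lceil\frac{8}{\varepsilon^2}\Bigl(k\ln(2d+1)+\ln\frac4\delta\Bigr)\Bigr\rceil.
\end{equation}
For $1\le k<d$, this is $\mathcal O((k\ln d+\ln(1/\delta))/\varepsilon^2)$. The other cases require
no examples: if $k=0$ the only explanation is $\emptyset$, and if $k\ge d$ the explanation $[d]$
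has error zero. The next lemma is the textbook estimate for a finite class \cite[Chapter~4]{SB}.

\begin{lemma}
\label{lem.sample}
With probability at least $1-\delta$, every $r\in\mathcal R_k$ satisfies
$|\hat L_f(r)-L_f(r)|\le\varepsilon/4$.
\end{lemma}

\begin{proof}
A $k$-rule can be written as a head and $k$ slots, each of which is empty or holds one of the $2d$
tests $z_j=v_j$. Hence $|\mathcal R_k|\le2(2d+1)^k$. By Hoeffding's inequality and a union bound,
the failure probability is at most $4(2d+1)^ke^{-m\varepsilon^2/8}\le\delta$.
\end{proof}

Let $r_{\vec x}$ minimize $\hat L_f$ over $\mathcal R_{f,\vec x,k}$, and let $r_0$ minimize
$\hat L_f$ over $\mathcal R_k$, with ties broken arbitrarily. Denote their feature sets by
$S_{\vec x}$ and $S_0$. Thus $S_{\vec x}$ is the explanation proposed in \cite{KLMT}, while $S_0$ is
shared by all instances. Both can be computed from the sample by enumeration or by an exact solver.
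Like the Claim, our results bound the number of examples and not the running time.

\subsection{From Samples to Explanations}

The corrected theorem now follows from one chain of inequalities.

\begin{theorem}
\label{thm.main}
Let $f$, $\D$, $k$ and $\varepsilon,\delta\in(0,1)$ be arbitrary, and make $m$ calls to
$\EX(f,\D)$, with $m$ as in \eqref{eq.m}. With probability at least $1-\delta$, for every instance
$\vec x$, both $k$-explanations $S=S_{\vec x}$ and $S=S_0$ satisfy
\begin{equation}
\label{eq.main}
\bar\epsilon_f(S)\le 2L^*(\vec x)\bigl(1-L^*(\vec x)\bigr)+\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem.sample}. The functions $\hat L_f$ and $L_f$ differ by at most
$\varepsilon/4$ on $\mathcal R_{f,\vec x,k}$, hence so do their minima $\hat L_f(r_{\vec x})$ and
$L^*(\vec x)$. Let $r\in\{r_{\vec x},r_0\}$ have feature set $S$. Then
\[
\bar\epsilon_f(S)\le\phi(L_f(r))
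\le\phi(\hat L_f(r))+\frac\varepsilon2
\le\phi(\hat L_f(r_{\vec x}))+\frac\varepsilon2
\le\phi(L^*(\vec x))+\varepsilon.
\]
The first step is Lemma~\ref{lem.loss}, and the second and fourth hold because $\phi$ is
$2$-Lipschitz. The third is an equality for $r=r_{\vec x}$. For $r=r_0$, comparing $r_0$ with
$r_{\vec x}$ and with the rule obtained by flipping the head of $r_{\vec x}$ gives
$\hat L_f(r_0)\le\hat L_f(r_{\vec x})\le1-\hat L_f(r_0)$. The third step then follows from the
symmetry and concavity of $\phi$.
\end{proof}

\paragraph{Note.}
The bound for $S_{\vec x}$ corrects the Claim in reading (A). Since $S_0$ does not depend on the
instance, the bound for $S_0$ corrects it in readings (A) and (B) at once. As \eqref{eq.main} holds
for all $\vec x$ simultaneously, it may also be averaged over $\vec x$. Moreover,
$\phi(t)=t+t(1-2t)$. Applying Theorem~\ref{thm.main} with $\varepsilon/2$ therefore recovers the
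original inequality \eqref{eq.claim} whenever $L^*(\vec x)(1-2L^*(\vec x))\le\varepsilon/2$, and in
particular when some rule in $\mathcal R_{f,\vec x,k}$ has loss at most $\varepsilon/2$.

\medskip
Reading (C) asks about the error at $\vec x$ itself. One might fear that conditioning on a rare
event $\vec z_S=\vec x_S$ inflates the loss arbitrarily. In fact, only the rarity of the label
matters. Let $p(\vec x)=\mathbb P_{\vec z\sim\D}[f(\vec z)=f(\vec x)]$.

\begin{theorem}
\label{thm.pointwise}
In the setting of Theorem~\ref{thm.main}, with probability at least $1-\delta$, every instance
$\vec x$ satisfies
\[
\epsilon_{f,\vec x}(S_{\vec x})\le\frac{L^*(\vec x)+\varepsilon/2}{p(\vec x)}.
\]
\end{theorem}

\begin{proof}
For $\vec z\sim\D$, let $a$ be the probability that $r_{\vec x}$ fires and $f(\vec z)=f(\vec x)$,
let $b$ be the probability that it fires and $f(\vec z)\ne f(\vec x)$, and let $c$ be the
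probability that it does not fire and $f(\vec z)=f(\vec x)$. We have $a>0$ because $\vec x$ is in
the support of $\D$, and
\[
p(\vec x)\,\epsilon_{f,\vec x}(S_{\vec x})=(a+c)\frac{b}{a+b}
=b\,\frac{a}{a+b}+c\,\frac{b}{a+b}\le b+c=L_f(r_{\vec x}).
\]
On the event of Lemma~\ref{lem.sample},
$L_f(r_{\vec x})\le\hat L_f(r_{\vec x})+\varepsilon/4\le L^*(\vec x)+\varepsilon/2$.
\end{proof}

\section{Counterexamples}

It remains to show that the correction is necessary. We use classifiers whose label is independent
of any $k$ features, a property known as correlation immunity \cite{Sie}. Parities are the standard
examples, and they also serve in \cite{BLT} to defeat greedy explainers.

\subsection{Setup}

Consider the following two models.
\begin{itemize}
\item \emph{Uniform model.} Let $d=2k+2$, let $\D$ be uniform, let $\lambda=1/4$, and let
\[
f(\vec z)=(z_1\oplus\dots\oplus z_{k+1})\wedge(z_{k+2}\oplus\dots\oplus z_{2k+2}).
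\]
\item \emph{Biased model.} Let $d=k+1$, $f(\vec z)=z_1\oplus\dots\oplus z_{k+1}$, and
$\lambda\in(0,1/2]$. The distribution $\D$ spreads mass $\lambda$ evenly over $f^{-1}(1)$ and mass
$1-\lambda$ evenly over $f^{-1}(0)$.
\end{itemize}

\begin{lemma}
\label{lem.models}
In both models, the following values hold for every instance $\vec x$ and every $k$-explanation $S$.
\begin{center}
\upshape
\begin{tabular}{cccc}
\toprule
$f(\vec x)$ & $p(\vec x)$ & $\epsilon_{f,\vec x}(S)$ & $L^*(\vec x)$\\
\midrule
$0$ & $1-\lambda$ & $\lambda$ & $\lambda$\\
$1$ & $\lambda$ & $1-\lambda$ & $\lambda+2^{-k}(1-2\lambda)$\\
\bottomrule
\end{tabular}
\end{center}
Consequently, every assignment of $k$-explanations to instances has expected precision error
exactly $2\lambda(1-\lambda)$.
\end{lemma}

\begin{proof}
In both models $\mathbb P[f(\vec z)=1]=\lambda$. Conditioned on the parity of each block of $k+1$
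features, any $k$ or fewer features are uniformly distributed, since they omit at least one feature
of each block. They are therefore jointly independent of $f(\vec z)$. This gives
$\epsilon_{f,\vec x}(S)=1-p(\vec x)$, whose mean is $2\lambda(1-\lambda)$. It also shows that
$r(\vec z)$ is independent of $f(\vec z)$ for every $k$-rule $r$, so that
\[
L_f(r)=\lambda+(1-2\lambda)\,\mathbb P[r(\vec z)=1].
\]
If the head is $0$, the least value of $\mathbb P[r(\vec z)=1]$ is $0$, attained by the empty
feature set. If the head is $1$, it is $2^{-k}$, attained by any $k$ features.
\end{proof}

\subsection{Results}

\begin{theorem}
\label{thm.false}
The following statements hold for all algorithms, with any number of examples.
\begin{enumerate}
\item[(i)] The Claim is false in each of the readings (A), (B) and (C), already for $d=8$, $k=3$,
uniform $\D$, $\varepsilon=1/20$ and $\delta=1/5$.
\item[(ii)] Fix $k$ and a function $g$. Suppose that the Claim holds in reading (A) or (B) with
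right side $g(L^*(\vec x))+\varepsilon$, evaluated at the drawn instance. Then
$g(\lambda)\ge2\lambda(1-\lambda)$ for all $\lambda\in[0,1/2]$.
\item[(iii)] For no constant $c<2$ does the Claim hold in reading (A) or (B) with right side
$c\,\mathbb E_{\vec x\sim\D}[L^*(\vec x)]+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three parts follow from Lemma~\ref{lem.models}.

(i) In the uniform model with $k=3$, every instance has $L^*(\vec x)\le5/16$. In readings (A) and
(B), the left side of \eqref{eq.claim} is $3/8>5/16+1/20$, so the inequality fails with probability
one. In reading (C), the left side is $3/4$ whenever $f(\vec x)=1$, so it fails with probability at
least $1/4>\delta$.

(ii) For $\lambda>0$, take the biased model and $\delta=1/3$. The left side is always
$\phi(\lambda)$, and $L^*(\vec x)=\lambda$ with probability $1-\lambda>\delta$. Hence
$\phi(\lambda)\le g(\lambda)+\varepsilon$ for all $\varepsilon\in(0,1)$. For $\lambda=0$, a constant
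classifier gives the same conclusion.

(iii) In the biased model, $\mathbb E[L^*(\vec x)]=\lambda(1+2^{-k}(1-2\lambda))$. Letting
$\varepsilon\to0$ forces $c\ge2(1-\lambda)/(1+2^{-k}(1-2\lambda))$, which tends to $2$ as
$\lambda\to0$ and $k\to\infty$.
\end{proof}

\paragraph{Note.}
There is a reason for using $S_0$ in reading (B): choosing the best rule separately for each
instance achieves no constant multiple of $\mathbb E[L^*(\vec x)]$. Take $d=3$, $k=2$,
$f(\vec z)=z_1\vee z_2$ and $0<t<1/7$. Give mass $2t$ to each of $101$, $011$ and $111$, mass $t$ to
$001$, and mass $1-7t$ to $000$. For the two negative instances, the optimal rules have loss zero,
and hence precision error zero. For a positive instance, the feature set $\{3\}$ has loss $t$ and
the empty set has loss $1-6t>t$. Any set containing feature $1$ or $2$ excludes a positive instance,
so its loss is at least $2t$. The unique optimum is thus $\{3\}$, with precision error $1/7$. The
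expected precision error is $6t/7$, whereas $\mathbb E[L^*(\vec x)]=6t^2$, and the ratio is
unbounded as $t\to0$.

\section{Conclusion}

A short rule of small loss does yield a precise explanation, but the bound $L^*+\varepsilon$ stated
in \cite{KLMT} is unattainable in general. The correct bound is $2L^*(1-L^*)+\varepsilon$. It
follows from concavity and Hoeffding's inequality with the same order of sample complexity, and
parity functions show that it is sharp. Our counterexamples concern the theoretical guarantee only,
and do not bear on the experimental comparisons reported in \cite{KLMT}.

\begin{thebibliography}{10}

\bibitem{BLT}
G.~Blanc, J.~Lange, L.-Y.~Tan.
Provably efficient, succinct, and precise explanations.
In \emph{NeurIPS}, 2021. arXiv:2111.01576.

\bibitem{CH}
T.~M.~Cover, P.~E.~Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory} 13(1):21--27, 1967.

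\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58(301):13--30, 1963.

\bibitem{KB}
F.~Koriche, L.~Bounia.
Learning global probabilistic explanations.
arXiv:2611.29493, 2026.

\bibitem{KLMT}
F.~Koriche, J.-M.~Lagniez, S.~Mengel, C.~Tran.
Learning model agnostic explanations via constraint programming.
In \emph{ECML PKDD}, 2024. arXiv:2411.08478.

\bibitem{KLT}
F.~Koriche, J.-M.~Lagniez, C.~Tran.
Probabilistic linear explanations.
arXiv:2609.19077, 2026.

\bibitem{RSG}
M.~T.~Ribeiro, S.~Singh, C.~Guestrin.
Anchors: High-precision model-agnostic explanations.
In \emph{AAAI}, 2018.

\bibitem{SB}
S.~Shalev-Shwartz, S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem{Sie}
T.~Siegenthaler.
Correlation-immunity of nonlinear combining functions for cryptographic applications.
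\emph{IEEE Transactions on Information Theory} 30(5):776--780, 1984.

\bibitem{WMHK}
S.~W\"aldchen, J.~Macdonald, S.~Hauch, G.~Kutyniok.
The computational complexity of understanding binary classifier decisions.
\emph{Journal of Artificial Intelligence Research} 70:351--387, 2021.

\end{thebibliography}
\end{document}
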